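# The asymptotic dynamics of multiscale Q-learning: a converse to the limit set theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The general theorems on Q-learning with linear function approximation and an adaptive policy assert that the iterates approach a closed connected internally chain transitive invariant set. We prove a converse for two-timescale Q-learning, ε-greedy Q-learning and ε-greedy SARSA with step-size $1/n$. Take any compact, shift-invariant, chain transitive set of uniformly Lipschitz curves in $\mathbb R^N$. On a suitable finite Markov decision process, it is the exact set of limit trajectories of $N$ parameter components, almost surely and from every initial condition, while the other components tend to zero. These conditions on the set are also necessary. The features are signed indicators, and their number depends only on $N$. It follows that every nonempty compact connected set is a limit set, and that almost sure convergence is $\Pi^0_3$-complete for rational instances of a fixed size. For the ε-greedy algorithms, these two consequences hold for every step-size $n^{-\beta}$ with $1/2<\beta\le1$.

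**Keywords** Q-learning with linear function approximation · Two-timescale stochastic approximation · Chain transitivity · Differential inclusion · Limit sets

## 1 Introduction

Reinforcement learning algorithms solve Markov decision processes (MDPs) from observed transitions. With a lookup table, Q-learning converges to the optimal Q-values (Watkins and Dayan 1992). With linear function approximation and a fixed policy, on-policy temporal difference (TD) learning converges to a unique point (Tsitsiklis and Van Roy 1997). The combination of approximation and control is harder. Off-policy updates can diverge (Baird 1995), and on-policy updates can remain bounded while the policy keeps changing (Gordon 2000). Sutton (1999) asked for a theoretical characterization of the latter behaviour.

Bhatnagar and Lakshmanan (2016) replaced the minimization in Q-learning by a policy search on a faster timescale. Their main theorem asserts convergence to a closed connected internally chain transitive invariant set of a differential inclusion (DI). They noted that this set may contain cycles, and asked for a finer analysis of this algorithm and its relatives. Gopalan and Thoppe (2022) developed a DI analysis for ε-greedy Q-learning and SARSA. Boundedness under suitable softmax policies was proved by Meyn (2024) and Liu et al. (2025). Examples show that there can be several equilibria even with an ideal basis (Mehta and Meyn 2026), and that aggregated Q-learning with logit choice can approach a periodic orbit almost surely (Satpathy 2026). These works give necessary conditions and particular examples. They do not determine which behaviours can occur.

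In this paper we determine them. The long-run behaviour of a run is recorded by its *limit trajectories*, the limits of late time shifts of the interpolated iterates. These form a compact, shift-invariant, chain transitive set of uniformly Lipschitz curves. For the step-size $1/n$, we show that every such set occurs exactly, with probability one and from every initial condition, once we adjoin coordinates that tend to zero (Theorem 1). The set need not come from a vector field or have a finite description. Given bounds on the dimension, size and speed of the curves, one state space and one feature matrix serve for all such sets, and a single real parameter of the MDP selects among them. Thus chain transitivity is the only general restriction on the asymptotic dynamics, beyond boundedness and bounded speed.

Converses are known for perturbed dynamical systems in which the perturbation may be chosen freely at every instant (Bowen 1975; Benaïm and Hirsch 1996). We use their idea of concatenating finer and finer chains. In our setting, however, the perturbation is the sampling noise of a finite, time-homogeneous MDP, so the algorithm must generate the chains itself. We arrange this by making the iterates simulate a counter machine.

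Such simulations have a long history (Asarin et al. 1995; Gamarnik 2002; Andrade et al. 2022). We borrow the use of two alternating register banks from Branicky (1995), and the storage of an oracle in a real number from Siegelmann and Sontag (1994). Hellouin de Menibus and Sablik (2018) used embedded computation to classify the limit measures of cellular automata. The difficulty specific to our problem is that exploration may corrupt any finite part of the run, while the conclusion must hold almost surely. Noise of fixed size can in fact destroy such constructions (Braverman et al. 2012). We therefore restart the computation infinitely often, at a decreasing scale, in such a way that each restart catches up with its predecessor.

Section 2 describes the algorithms. Section 3 proves the main theorem, and Section 4 applies it to limit sets and decidability. Section 5 concludes. Several preliminary results are proved in the Appendix.

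## 2 The framework and algorithms

### 2.1 The framework

Consider an MDP with a finite state space $S$, finite action sets $A(i)$, costs $g(i,a)$ and discount factor $\gamma\in(0,1)$. The state and action at time $n\ge1$ are $X_n$ and $Z_n$. Q-values are approximated by $\theta^T\phi_{i,a}$ with $\theta\in\mathbb R^d$. We write $e_1,\dots,e_d$ for the unit vectors, and $|\cdot|$ for the maximum norm of a real vector or the modulus of a complex number.

An *instance* is an MDP with features that satisfy the following assumptions.

**Assumption 1** *The state process is irreducible and aperiodic under every stationary policy that gives positive probability to all feasible actions.*

**Assumption 2** *Every $\phi_{i,a}$ belongs to $\{0,\pm e_1,\dots,\pm e_d\}$, and every $e_j$ occurs.*

### 2.2 Q-learning and SARSA with function approximation

All the algorithms below use the recursion

$$\theta_{n+1}=\theta_n+b(n)\phi_{X_n,Z_n}\Big(g(X_n,Z_n)+\gamma\theta_n^T\phi_{X_{n+1},Z'_{n+1}}-\theta_n^T\phi_{X_n,Z_n}\Big),\tag{2.1}$$

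where $b(n)=n^{-\beta}$ and $1/2<\beta\le1$. In Q-learning, $Z'_{n+1}$ minimizes the current Q-value at $X_{n+1}$. In SARSA, $Z'_{n+1}=Z_{n+1}$. Both choose a uniformly random action with probability $\varepsilon\in(0,1)$, and a minimizing action otherwise. Ties are broken by a fixed ordering of the actions. We call these two the ε-greedy algorithms.

Under Assumption 2, an update replaces at most one component by a convex combination of itself and its target. Hence

$$|\theta_n|\le\max\{|\theta_1|,\ \max|g|/(1-\gamma)\}.\tag{2.2}$$

### 2.3 Two-timescale Q-learning with function approximation (QW-FA)

The algorithm QW-FA of Bhatnagar and Lakshmanan (2016) has a second parameter $w\in\mathbb R^d$. We use their Boltzmann policies $\pi_w(i,a)\propto\exp(w^T\phi_{i,a})$. The action $Z_n$ is drawn from $\pi_{w_n+\delta\Delta_n}$, where $\delta>0$ is fixed. The parameter $\theta$ follows (2.1) with $Z'_{n+1}=Z_{n+1}$, and

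$$w_{n+1}=\Gamma\Big(w_n-a(n)\,\frac{\theta_n^T\phi_{X_n,Z_n}}{\delta}\,\Delta_n\Big).\tag{2.3}$$

Here $\Gamma$ projects onto a box $[-\bar w,\bar w]^d$ with $\bar w>0$. The vectors $\Delta_n\in\{\pm1\}^d$ cycle through the rows of $d$ nonconstant columns of a normalized Hadamard matrix of order $P=2^{\lceil\log_2(d+1)\rceil}$. Over a period, their components have mean zero and are orthogonal.

For QW-FA we always take $\beta=1$ and $a(n)=n^{-\alpha}$ with $1/2<\alpha<1$. The original algorithm also projects $\theta$. That projection is inactive if its range contains the cube in (2.2), so we omit it.

A *scheme* is one of the three algorithms, with $\gamma$ and its other constants fixed. Define $m\in(0,1)$ by

$$m=1-\varepsilon\quad(\varepsilon\text{-greedy}),\qquad m=\tfrac12\big(\tanh(\bar w+\delta)+\tanh(\bar w-\delta)\big)\quad(\text{QW-FA}).$$

### 2.4 Limit trajectories

Let $\bar\theta(\cdot)$ interpolate the iterates linearly, with the value $\theta_n$ at time $\sum_{l<n}b(l)$. For a curve $y:[0,\infty)\to\mathbb R^N$, let $\Omega(y)$ be the set of locally uniform limits of $y(t_j+\cdot)$ along sequences $t_j\to\infty$. Its members are the *limit trajectories* of $y$. The limit set of $\{\theta_n\}$ is $\{\psi(0):\psi\in\Omega(\bar\theta)\}$.

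Give $C(\mathbb R,\mathbb R^N)$ a metric for locally uniform convergence, and let $\Theta_t\psi=\psi(t+\cdot)$.

**Definition 1** A *bundle* in $\mathbb R^N$ is a nonempty compact set $\mathcal B\subset C(\mathbb R,\mathbb R^N)$ with the following properties.

1. It is invariant under all shifts, and its curves have a common Lipschitz constant.
2. It is chain transitive. That is, for $\psi,\psi'\in\mathcal B$ and $\eta,T>0$, there are $l\ge1$, curves $\psi=\psi_0,\psi_1,\dots,\psi_l=\psi'$ in $\mathcal B$, and times $t_i\ge T$ with $\operatorname{dist}(\Theta_{t_i}\psi_i,\psi_{i+1})<\eta$ for $i<l$.

The orbits in a compact internally chain transitive set of a Lipschitz vector field form a bundle. So do the constant curves with values in a nonempty compact connected set. So do all the 1-Lipschitz curves in a cube.

## 3 Asymptotic analysis

### 3.1 An overview of the proof

The main result is Theorem 1, which identifies the sets $\Omega(\bar\theta)$ with the bundles. Necessity is classical. Sufficiency takes four steps.

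(i) Lemmas 1 and 2 show that the iterates can follow a system of switched differential equations, which we call a network, with quantified errors.

(ii) Proposition 1 constructs a clock, a pair of coordinates that spirals towards zero. Sampling noise ensures that its amplitude eventually dominates all the errors.

(iii) Lemmas 4 and 5 construct a counter machine whose running average output, in logarithmic time, has a prescribed bundle as its set of limit trajectories.

(iv) Proposition 2 makes the clock restart this machine periodically, with the current amplitude as its unit of length. The machine coordinates then vanish while the computations grow longer. An acceleration at the start of each computation makes successive computations agree about the time.

Unless they are called deterministic, constants may depend on the instance, the initial condition and the sample path. Estimates hold almost surely for all sufficiently large times.

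### 3.2 The proof of the converse

#### 3.2.1 From networks to MDPs

**Definition 2** A *network* on $\mathbb R^d$ is a map

$$f_i(\sigma,x)=F_i(\sigma)+\sum_{j\ne i}B_{ij}(\sigma)x_j-r_ix_i,\qquad \sigma,x\in\mathbb R^d.$$

The $r_i$ are positive integers, and $F_i$ and $B_{ij}$ are affine in each $\sigma_l$ separately. We require

$$|B_{ij}(z/m)|\le\gamma/(4d)\quad\text{for all }z\in\{\pm1\}^d.\tag{3.1}$$

We call $\sigma_j$ the *sign variable* of $x_j$. A function on $\{\pm1\}^d$ has a unique separately affine extension. Its value at $\sigma\in[-1,1]^d$ is an average over the vertices that agree with $\sigma$ wherever $\sigma_j=\pm1$. We may therefore specify $F$ by rules on signs.

Fix $\kappa=1/4$ for the ε-greedy algorithms, and $\kappa=\frac12\min\{\alpha-\frac12,\frac{1-\alpha}2\}$ for QW-FA. Let $L=\lceil10d/\kappa\rceil$, and let $P$ be as in Section 2.3.

The instance associated with a network runs in rounds. An *idle* state has one action, zero cost and zero feature. Each round starts in the same idle state and makes the following visits in order.

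1. For each $j$, a *reading*: a state with two actions $z_j=\pm1$, whose features are $-z_je_j$.
2. For each $i$, a *writing*: a state with feature $e_i$ and cost $2dF_i(z/m)+\xi_i$, where $\xi_i$ is a fresh fair sign.
3. For each ordered pair $i\ne j$, a *link*: two consecutive states with features $e_i$ and $\xi_{ij}e_j$, where $\xi_{ij}$ is a fresh sign with mean $2dB_{ij}(z/m)/\gamma$.
4. For each $i$, another $2d(r_i-1)$ visits to states with feature $e_i$.

Only readings offer a choice of action, and only writings have a cost. Every visit is preceded by $L+U$ idle steps, where $U$ is freshly drawn and uniform on $\{0,\dots,P-1\}$.

The state records the position in the round, the actions $z_j$ taken so far in it, the current random sign and the remaining idle time. Every state is reachable and leads back to the start. Round lengths are independent, identically distributed and bounded, and their possible values include consecutive integers. Thus Assumptions 1 and 2 hold.

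Let $n_k$ be the start of round $k$, and let $\mathcal F_k$ be the history up to then. Put

$$x_k=\theta_{n_k},\qquad h_k=2d\,b(n_k),\qquad t_k=\sum_{l<k}h_l.$$

Then $h_k\asymp k^{-\beta}$, with deterministic constants.

**Lemma 1** *There are $\mathcal F_k$-measurable vectors $\sigma^k\in[-1,1]^d$, with $\sigma^k_j=\operatorname{sgn}x_{k,j}$ whenever $|x_{k,j}|\ge k^{-\kappa}$, such that*

$$x_{k+1}=x_k+h_k\big(f(\sigma^k,x_k)+M_{k+1}+O(k^{-\kappa})\big).\tag{3.2}$$

*The $M_{k+1}$ are bounded martingale differences, with conditional covariance at least $cI$ for $k\ge k_0$. The bound, $c>0$ and $k_0$ are deterministic. The remainder is $O(h_k)$ in every coordinate whose field does not depend on $\sigma$.*

*For the ε-greedy algorithms, the remainder is $O(h_k)$ in all coordinates, and $\sigma_j^k=\operatorname{sgn}x_{k,j}$ whenever $x_{k,j}\neq0$.*

*Proof* The proof is in the Appendix. □

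Let $x(t)$ interpolate the points $(t_k,x_k)$ linearly, and let $\sigma(t)=\sigma^k$ on $[t_k,t_{k+1})$. We say that a function *has velocity $v$ up to error $\eta$* on an interval if its increment over every subinterval is within $\eta$ of the integral of $v$. Put

$$\operatorname{err}(t)=e^{-4t}\quad(\beta=1),\qquad \operatorname{err}(t)=t^{-1/4}\quad(\beta<1).$$

**Lemma 2** *On $[t,t+1]$, the curve $x$ has velocity $f(\sigma,x)$ up to error $O(\operatorname{err}(t))$. For some $C$, we have $\sigma_j(t)=\operatorname{sgn}x_j(t)$ whenever $|x_j(t)|\ge C\operatorname{err}(t)$. If $\beta=1$, then with a deterministic constant $C'$,*

$$1\le e^{t_l-t_k}\le C'(l/k)^{\kappa/5}\qquad(l\ge k).\tag{3.3}$$

*In that case also $\bar\theta(t)-x(\lambda t+t_*)\to0$. Here $t_*$ is a finite random number, $\lambda=2d/\bar L$, and $\bar L$ is the mean round length.*

*Proof* The proof is in the Appendix. □

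We shall use two elementary facts on intervals of bounded length.

(F1) If $D$ has velocity $v+\chi D$ up to error $\eta$, where $\chi\in\mathbb C$ is constant, then $e^{-\chi t}D$ has velocity $e^{-\chi t}v$ up to error $O(\eta)$. Here $t$ is measured from the start of the interval. This follows by integration by parts.

(F2) Let a continuous real function $D$ have velocity $v$ up to error $\eta$. If $v\operatorname{sgn}D\le-c$ wherever $|D|\ge\eta$, then
$$|D(t)|\le\max\{|D(0)|-ct,\ \eta\}+\eta.$$
To see this, integrate from the last time at which $|D|\le\eta$, or from $0$ if there is no such time.

The coordinates that we design directly all have $r_i=1$, and we call them *main* coordinates. To test the sign of an affine function $\ell$ of them, we add a *monitor* coordinate $x_\ell$ with field

$$\eta_0\,\nabla\ell\cdot f+5\big(\eta_0\ell(x)-x_\ell\big).\tag{3.4}$$

The constant $\eta_0>0$ is chosen last, small enough for (3.1). The difference $D=x_\ell-\eta_0\ell(x)$ has velocity $-5D$ up to error $O(\operatorname{err})$. By (F1),

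$$|D(t+1)|\le e^{-5}|D(t)|+O(\operatorname{err}(t)).$$

Since $\operatorname{err}(t+1)\ge e^{-4}\operatorname{err}(t)$, this gives $D=O(\operatorname{err})$.

Write $[\ell]$ for the sign variable of the monitor. If $\ell$ is a main coordinate or its negative, use that coordinate's own sign variable, with the corresponding sign. In either case,

$$[\ell]=\operatorname{sgn}\ell(x(t))\quad\text{whenever }|\ell(x(t))|\ge C\operatorname{err}(t).\tag{3.5}$$

#### 3.2.2 The clock

The next lemma is a nonconvergence argument in the spirit of Pemantle (1990).

**Lemma 3** *Let $I_{k+1}$ be complex martingale differences, and let $\varsigma_k>0$ be bounded and adapted. Suppose that, with deterministic $c,C>0$ and for all $k$ beyond a deterministic index,*

$$\sum_{l\ge k}|I_{l+1}|^2\le C\varsigma_k^2,\qquad \mathbb E\Big[\sum_{l\ge k}|I_{l+1}|^2\,\Big|\,\mathcal F_k\Big]\ge c\varsigma_k^2.$$

*Then for every adapted sequence $Y_k$, the event $\{Y_k+\sum_{l\ge k}I_{l+1}=o(\varsigma_k)\}$ has probability zero.*

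*Proof* The proof is in the Appendix. □

Let $\omega=\gamma/(4d)$, where $d$ is the dimension of the final network. Let $\mu=1$ if $\beta=1$, and $\mu=0$ otherwise. We write $\mathrm i=\sqrt{-1}$.

**Proposition 1** *There is a group of coordinates, whose number depends only on $\beta$, with the following property in any network that contains it. Two of them form a complex number $\zeta$ such that almost surely*

$$\zeta(t)\to0,\qquad \operatorname{err}(t)=O(|\zeta(t)|^4),\qquad \zeta(t+h)=e^{(\mathrm i\omega-\mu)h}\zeta(t)+O(|\zeta(t)|^4),\tag{3.6}$$

*uniformly for bounded $h$. If $\beta=1$, the group consists of $\zeta$ alone, and $e^t|\zeta(t)|$ tends to a random limit $\varrho\in(0,\infty)$. If $\beta<1$, its other coordinates converge to deterministic constants.*

*Proof* We treat $\beta=1$ here and $\beta<1$ in the Appendix. Give $\zeta$ the field $(\mathrm i\omega-1)\zeta$, which does not depend on $\sigma$. Put $Y_k=e^{(1-\mathrm i\omega)t_k}\zeta_k$. By Lemma 1,

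$$Y_{k+1}=Y_k+I_{k+1}+O(h_k^2e^{t_k}),\qquad I_{k+1}=h_ke^{(1-\mathrm i\omega)t_{k+1}}M^\zeta_{k+1},$$

where $M^\zeta$ is the corresponding component of $M$. By (3.3) and the covariance bound, Lemma 3 applies with $\varsigma_k=e^{t_k}k^{-1/2}$. The same estimates show that $Y_k$ converges, and that

$$Y_\infty=Y_k+\sum_{l\ge k}I_{l+1}+O(e^{t_k}/k).$$

The last term is $o(\varsigma_k)$, so Lemma 3 gives $Y_\infty\ne0$ almost surely. Take $\varrho=|Y_\infty|$. The first two claims in (3.6) follow, and the third follows from Lemma 2 and (F1). □

#### 3.2.3 The machine

A *machine* has finitely many real registers. Its configuration $a_i$ at step $i\ge0$ evolves by

$$a_{i+1,l}=G_l(\operatorname{sgn}a_i)\,a_{i,l}+G'_l(\operatorname{sgn}a_i),$$

where the slopes $G_l$ belong to $\{1,4\}$ and the $G'_l$ are integers. At step $i$ it emits a letter $E_i=E(\operatorname{sgn}a_i)\in\{\pm1\}^N$. A run is *tame* if:

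- $|a_{i,l}|\ge1$ and $|a_{i+1,l}-a_{i,l}|\le4$ for all $i,l$;
- $|a_i|=O(\sqrt i)$;
- the product, over the first $i$ steps, of the largest slope used at each step is $O(\sqrt i)$.

Counter machines, including those that update several counters at once, have this form. Store a counter value $c$ as $2c-1$, and store the finite control in registers with values $\pm1$. An oracle $o_0,o_1,\ldots\in\{\pm1\}$ is stored as

$$\vartheta=\tfrac32\sum_{j\ge0}o_j4^{-j}.$$

Then $1\le|\vartheta|\le2$ and $\operatorname{sgn}\vartheta=o_0$. The map $\vartheta\mapsto4\vartheta-6o_0$ deletes the first bit.

**Lemma 4** *There is a machine, depending only on $N$, whose initial configuration consists of $\vartheta$ and fixed integers, with the following property. For every sequence $W_1,W_2,\dots$ of nonempty words over $\{\pm1\}^N$, some $\vartheta$ gives a tame run that plays these words. That is, after an initial segment it emits $W_1$ a finite positive number of times, then does the same with $W_2$, and so on. Each letter of $W_j$ is held for a block of steps $[i,i')$ with*

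$$\log(i'/i)=j^{-1}+O(j^{-2}).\tag{3.7}$$

*If the sequence is computable, a rational such $\vartheta$ can be computed from a program for it.*

*Proof* Run three counter programs in parallel.

The *timer* holds an integer $l$. In sweep $l$ it moves this integer to a spare counter and back, and then increments it. A sweep takes $2l+O(1)$ steps. Hence the step number during sweep $l$ is $i=l^2+O(l)$.

The *reader* executes one instruction per sweep. It reads a self-delimiting program from the oracle and simulates it, with the rest of the oracle as input. This is possible because counter machines are universal (Minsky 1967). The simulated program lists the words, each coded as an integer in base $2^N$ with a leading marker. Before reading its $p$th bit, the reader counts up to $4^p$. Before offering $W_j$, it counts up to $j^2$. It then waits until the word is taken. Its counters start at zero and rise by at most one per sweep. Thus $l\ge4^p$ at the $p$th reading, and $l$ is at least $j^2$ and at least the code of $W_j$ when that word is offered.

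The *player* holds $j$ and the code of $W_j$. It extracts the next letter from a working copy of the code and starts to emit it. It then copies $l$ from the timer, computes $\lfloor l/(2j)\rfloor$, and waits that many sweeps. At the end of the word, it takes $W_{j+1}$ if that word is on offer, and otherwise repeats $W_j$.

Apart from the waiting, each operation of the player takes $O(l)$ steps, which is $O(1)$ sweeps. A letter begun in sweep $l$ therefore lasts $l/(2j)+O(1)$ sweeps. Hence

$$\log(i'/i)=2\log\big(1+1/(2j)\big)+O(1/l),$$

and $l\ge j^2$ gives (3.7). All counters are $O(l)$, and so is the product of the slopes. The run is therefore tame.

For an arbitrary sequence, use a program that decodes the words from its input. For a computable sequence, use its program followed by the constant bit $+1$. This makes $\vartheta$ rational. □

The *output curve* of a run is its running average in logarithmic time:

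$$y(t)=e^{-t}\int_0^{e^t}E_{\lfloor s\rfloor}\,ds.\qquad\text{It satisfies }\ \dot y=E_{\lfloor e^t\rfloor}-y.\tag{3.8}$$

**Lemma 5** *Let $\mathcal B$ be a bundle whose curves satisfy $|\psi+\dot\psi|\le1$ almost everywhere. There are words $W_j$ such that every run that plays them has $\Omega(y)=\mathcal B$.*

*Proof* Fix $\psi_*\in\mathcal B$. For each $j$, choose a chain from $\psi_*$ to itself that passes through a $1/j$-net of $\mathcal B$, with times $t_i\ge1$ and jumps smaller than $1/j$. Concatenate its pieces $\psi_i|_{[0,t_i)}$ into a function $g_j$ on an interval $[0,\tau_j)$.

Divide this interval into $\lceil j\tau_j\rceil$ equal cells, and assign letters to the cells in order. In each coordinate, choose the sign opposite to the integral so far of the letters minus $g_j+\dot g_j$. If that integral is zero, choose $-1$. The integral then stays within $2/j$ of zero. Let $W_j$ be the resulting word.

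Consider a run that plays these words. Let $g$ be the concatenation of the $g_j$, with the same multiplicities. Both a cell of $g_j$ and the logarithmic duration of its letter have length $j^{-1}+O(j^{-2})$. Hence the piecewise linear time change $\varphi$ that maps cells to letters has slope tending to one. In particular, $\Omega(y\circ\varphi)=\Omega(y)$.

The jumps of $g$ tend to zero and are at least one time unit apart. By (3.8) and the choice of letters, $D=y\circ\varphi-g$ has velocity $-D$ up to error $o(1)$ on unit intervals. So $D\to0$ by (F1), and

$$\Omega(y)=\Omega(g).\tag{3.9}$$

Let $\Xi(t)\in\mathcal B$ be the position of the concatenated chain at time $t$, so that $g(t)=\Xi(t)(0)$. The shift flow is uniformly continuous on $\mathcal B$ over bounded times, and the jumps of $\Xi$ tend to zero. Therefore

$$\operatorname{dist}\big(\Xi(t+h),\Theta_h\Xi(t)\big)\to0$$

uniformly for bounded $h$. Evaluation at zero gives $g(t+h)-\Xi(t)(h)\to0$. Thus $\Omega(g)$ is the set of limit points of $\Xi$. By the choice of the nets, this set is $\mathcal B$. □

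#### 3.2.4 Running the machine on the iterates

Fix a gain $J>0$ and an acceleration factor $\Lambda\in[1,2]$. The network consists of an output $x^{\rm out}\in\mathbb R^N$, the clock, four *processors*, and the monitors required by the rules below. The output coordinates come first.

Processor $j\in\{0,1,2,3\}$ uses the rotated clock $\zeta'=\mathrm i^{-j}\zeta$. Its coordinates are $V=(u,c_1,c_2,A,A')$. The scalar $u$ is a unit of length, the pair $(c_1,c_2)$ times the machine steps, and $A,A'$ are two banks of registers. Put $V^0=(1,1,0,a_0,a_0)$. The field of $V$ is $F-V$, where $F$ is defined as follows.

- *Reset.* If $[\operatorname{Im}\zeta']=-1$, then $F_l=10\,[V^0_l\operatorname{Re}\zeta'-V_l]$.
- *Accelerated run.* If $[\operatorname{Im}\zeta']=[\operatorname{Re}\zeta']=1$, then $F=\Lambda F^\circ$.
- *Normal run.* If $[\operatorname{Im}\zeta']=1$ and $[\operatorname{Re}\zeta']=-1$, then $F=F^\circ$.

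The components of $F^\circ$ are zero, except for

$$
\begin{aligned}
&F^\circ_{c_1}=-[c_2],\qquad F^\circ_{c_2}=[c_1],\\
&F^\circ_{A'_l}=5\,\big[G_l([A])A_l+G'_l([A])u-A'_l\big] &&\text{if }[c_1]=[c_2]=1,\\
&F^\circ_{A_l}=5\,[A'_l-A_l] &&\text{if }[c_1]=[c_2]=-1.
\end{aligned}
$$

In the second line, the vector of sign variables $[A]$ selects one of finitely many monitors.

The field of the output is $-x^{\rm out}$ plus one term from each processor. That term is $4J\,E([A])$ if the processor is in its normal run and $[c_1]=[c_2]=1$. Otherwise it is zero.

The number $d$ of coordinates depends only on $N$ and $\beta$, so the choices of $\omega$ and $L$ are not circular. Let $H=\pi/(2\omega)>2$ be a quarter period of the clock, and put $\Lambda_*=(1-e^{-H})^{-1}\in(1,2)$.

**Proposition 2** *Suppose that the machine run is tame and has output curve $y$. Almost surely, all processor coordinates and their monitors tend to zero, and the following hold.*

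(i) *If $\beta=1$ and $\Lambda=\Lambda_*$, then $x^{\rm out}(t)-Jy(t-\log(4\varrho))\to0$.*

(ii) *If all limit trajectories of $y$ are constant, then $x^{\rm out}$ and $Jy$ have the same limit set. This holds for every scheme and every $\Lambda\in[1,2]$.*

*Proof* By (3.6), a continuous argument of $\zeta$ eventually exists and tends to infinity. Let $T_j$ be the first time it reaches $j\pi/2$, and put $\rho=\rho_j=|\zeta(T_j)|$. Then

$$T_{j+1}-T_j=H+O(\rho^3),\qquad \rho_{j+1}/\rho_j\to e^{-\mu H}.$$

Consider processor $j\bmod4$ at times $T_j+h$ with $|h|\le2H$. There,

$$\zeta'=\rho e^{(\mathrm i\omega-\mu)h}+O(\rho^4),\qquad \operatorname{err}=O(\rho^4).$$

By (3.5), the processor resets on $(-2H,0)$, runs accelerated on $(0,H)$, and runs normally on $(H,2H)$. On the last interval it is the only processor that contributes to the output. These statements can fail only within $O(\rho^3)$ of the endpoints. Velocities are bounded, so we absorb these exceptions into errors of size $O(\rho^3)$.

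*The reset.* Since $|F|\le10$, (F1) gives $|V|\le10+o(1)$. Let $D=V_l-V_l^0\operatorname{Re}\zeta'$. During the reset, and up to error $O(\rho^3)$, its velocity is $-10\operatorname{sgn}D-D+O(\rho)$ wherever $|D|\ge C\rho^3$. Apply (F2) with $c=9$. As $2H>4$, we obtain

$$V(T_j)=\rho V^0+O(\rho^3),\tag{3.10}$$

whatever happened before the reset. Moreover, $|V|$ increases by at most $O(\rho)$ during the reset.

*A change of variables.* For $0\le h\le2H$, put $\tilde V=e^hV(T_j+h)$ and

$$s=\begin{cases}\Lambda(e^h-1),&0\le h\le H,\\ e^h+s_0,&H\le h\le2H,\end{cases}\qquad s_0=\Lambda(e^H-1)-e^H.$$

By (F1), as a function of $s$, the vector $\tilde V$ has velocity $F^\circ$ up to error $O(\rho^3)$. The range of $s$ is a fixed bounded interval. We use these variables below and drop the tildes on components. In particular, $u=\rho+O(\rho^3)$ throughout.

*The timing pair.* Suppose that $(c_1,c_2)=(r,0)+O(\rho^3)$, with $r\ge\rho/2$. While $c_1>C\rho^3$, the coordinate $c_2$ increases at unit speed, up to the error. After a time $O(\rho^3)$ we therefore have $[c_2]=1$, and $c_1$ decreases at unit speed. It reaches zero after a time $r+O(\rho^3)$, and then $c_2=r+O(\rho^3)$.

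The other quadrants are symmetric. By induction, there are $O(1/\rho)$ passages through quadrants, each of duration $\rho+O(\rho^2)$. In each passage, both sign variables are correct except within $O(\rho^3)$ of its ends. Cycle $i$, which consists of four passages, begins at $s=4i\rho+O(\rho)$.

*The registers.* Let $D_i$ be the larger of the distances of $A$ and $A'$ from $\rho a_i$ at the start of cycle $i$. By (3.10), $D_0=O(\rho^3)$. Suppose that $D_i\le\rho/10$.

In the first quadrant, $A$ changes by $O(\rho^3)$. Since $|a_{i,l}|\ge1$, we have $[A]=\operatorname{sgn}a_i$. The target $G_lA_l+G'_lu$ is within $G_lD_i+O(\rho^3)$ of $\rho a_{i+1,l}$. Its initial distance from $A'_l$ is at most $4.5\rho+O(\rho^3)$. The speed is $5$ and the available time is $\rho+O(\rho^2)$, so (F2) brings $A'_l$ within $O(\rho^3)$ of the target.

In the third quadrant, $A$ is brought within $O(\rho^3)$ of $A'$ in the same way. All other changes of the banks are $O(\rho^3)$. Hence

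$$D_{i+1}\le\Big(\max_lG_l(\operatorname{sgn}a_i)\Big)D_i+C\rho^3.$$

For $i=O(1/\rho)$, tameness now gives

$$D_i=O\big((i+1)^{3/2}\rho^3\big)=O(\rho^{3/2}).$$

This closes the induction for small $\rho$, so the whole computation is correct.

Since $|a_i|=O(\sqrt i)$, we have $|V|=O(\sqrt\rho)$ during the run, and hence during the following reset. Thus $V\to0$. Its monitors follow linear functions of $V$ and $\zeta$, so they also tend to zero.

*The output.* During the normal run, $ds=e^h\,dh$. By (F1), cycle $i$ adds $4J\rho E_i+O(\rho^2)$ to $e^hx^{\rm out}(T_j+h)$. Summing over cycles and using (3.8), we find that

$$e^hx^{\rm out}(T_j+h)-J\,s\,y\big(\log(s/4\rho)\big)\tag{3.11}$$

is constant up to $O(\rho)$ for $H\le h\le2H$.

In case (i), $s_0=0$ and so $s=e^h$. By Proposition 1,

$$\log(s/4\rho)=T_j+h-\log(4\varrho)+o(1).$$

Thus every computation uses the same time shift. Let $D(t)=x^{\rm out}(t)-Jy(t-\log(4\varrho))$. Since $y$ is Lipschitz, (3.11) gives

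$$D(T_j+h)=e^{-(h-H)}D(T_j+H)+o(1),\qquad H\le h\le2H.\tag{3.12}$$

As $T_j+2H=T_{j+1}+H+o(1)$, iteration gives $D(t)\to0$.

In case (ii), $y(t+h)-y(t)\to0$ uniformly for bounded $h$. Put $p_j=Jy(-\log\rho_j)$. Then $p_{j+1}-p_j\to0$, and (3.11) gives (3.12) with $x^{\rm out}-p_j$ in place of $D$. Hence $x^{\rm out}(T_j+h)-p_j\to0$ uniformly for $H\le h\le2H$. The numbers $-\log\rho_j$ tend to infinity with bounded increments. So $\{p_j\}$ has the same limit set as $Jy$. □

The parameter $\vartheta$ enters the network only through $V^0$, and so only through the reset monitors (3.4). Their fields are affine in $\vartheta$. Choose $\eta_0$ so that (3.1) holds for all $\vartheta\in[-2,2]$. We obtain instances $\mathcal I_\vartheta$ with common states, actions and features, whose costs and transition probabilities are affine in $\vartheta$. We call this an *affine family*.

**Theorem 1** *Fix any of the three schemes, with $b(n)=1/n$.*

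(i) *On every instance and every sample path, $\Omega(\bar\theta)$ is a bundle.*

(ii) *For every $N$ and $M$, there is an affine family $\mathcal I_\vartheta$, with a number of features that depends only on $N$, having the following property. Let $\mathcal B$ be any bundle in $\mathbb R^N$ whose curves are bounded by $M$ and are $M$-Lipschitz. Then for some $\vartheta$, and for every initial condition,*

$$\Omega(\bar\theta)=\{(\psi,0):\psi\in\mathcal B\}\quad\text{almost surely on }\mathcal I_\vartheta.$$

Every bundle meets the bounds in (ii) for some $M$.

*Proof* (i) By (2.1) and (2.2), $\bar\theta$ is bounded and Lipschitz. Extend it by a constant to negative times. Its forward orbit under the shift is precompact by the Arzelà–Ascoli theorem, and $\Omega(\bar\theta)$ is the omega-limit set of that orbit. The omega-limit set of a precompact orbit of a flow is nonempty, compact, invariant and internally chain transitive (Benaïm 1999, Section 5).

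(ii) Take $\Lambda=\Lambda_*$ and $J=M(1+1/\lambda)$, where $\lambda$ is as in Lemma 2. Note that $\lambda$ does not depend on $J$. The bundle

$$\mathcal B'=\{\psi(\cdot/\lambda)/J:\psi\in\mathcal B\}$$

satisfies the hypothesis of Lemma 5. Lemmas 4 and 5 give a value of $\vartheta$ for which the run is tame and $\Omega(y)=\mathcal B'$. By Propositions 1 and 2(i), and Lemma 2,

$$\bar\theta(t)-\big(Jy(\lambda t+t_{**}),\,0\big)\to0$$

almost surely, for a finite random $t_{**}$. A time shift does not change the set of limit trajectories, so the assertion follows. □

*Remark 1* The usual causes of failure are absent from these instances. The iterates are bounded by (2.2). Every state that follows a nonzero feature has one action, so the updates are on-policy. Under any fixed exploring policy, (2.1) is TD(0) and converges (Tsitsiklis and Van Roy 1997).

For $\beta=1$, the $B_{ij}$ are constant. The stationary average Q-value, which the faster recursion of QW-FA is designed to minimize, is then

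$$\bar L^{-1}\sum_j\theta_j\tanh w_j+\text{a term independent of }w.$$

This function has no spurious local minima on the box. Moreover, the proof uses the policy only through Lemma 1. Theorem 1 therefore holds for any other faster recursion that satisfies that lemma.

*Remark 2* Theorem 1 neither uses nor conflicts with a DI description of the iterates. On $\mathbb R^N\times\{0\}$, the Q-values are tied at all readings of non-output coordinates, so a limiting inclusion is multivalued there. The motion is selected by coordinates that vanish in the limit, and these are invisible to the inclusion.

## 4 Applications to limit sets and decidability

Consider a DI $\dot y\in\mathcal H(y)$ in $\mathbb R^N$, where $\mathcal H$ is upper semicontinuous and has nonempty compact convex values and linear growth. Following Benaïm et al. (2005), a nonempty compact set $K$ is internally chain transitive if any two of its points can be joined, with arbitrarily small jumps, by arbitrarily long pieces of solutions lying in $K$.

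**Corollary 1** *Fix a scheme with $b(n)=1/n$, and let $K$ be an internally chain transitive set of any such DI. There is an instance on which, almost surely and from every initial condition, the limit set is $K\times\{0\}$ and the first $N$ components of every limit trajectory solve the DI. If $\mathcal H$ is a Lipschitz vector field, these curves are exactly its orbits in $K$.*

*Proof* Concatenate chains through finer and finer nets of $K$, with pieces of length at least one and jumps tending to zero. Remove each jump by a linear correction on the preceding piece. The result is a bounded Lipschitz curve $g$ with limit set $K$, satisfying $\dot g\in\mathcal H(g+o(1))+o(1)$.

Locally uniform limits of such approximate solutions are solutions (Aubin and Cellina 1984, Section 1.4). The set $\Omega(g)$ is a bundle, by the proof of Theorem 1(i). Apply Theorem 1(ii) to it. The last assertion follows from uniqueness of solutions. □

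The next two results also cover the ε-greedy algorithms with $\beta<1$.

**Theorem 2** *Fix any scheme and a set $K\subset\mathbb R^N$. The following are equivalent.*

(a) *$K$ is nonempty, compact and connected.*

(b) *There are an instance and a point $x^\circ$ such that, from every initial condition, the limit set of $\{\theta_n\}$ is almost surely $K\times\{x^\circ\}$.*

*Proof* A bounded sequence with vanishing increments has a nonempty compact connected limit set. So (b) implies (a).

Conversely, choose $J$ with $K\subset[-J,J]^N$. Since $K$ is connected, the constant curves with values in $K/J$ form a bundle. Apply Lemmas 4 and 5, and then Propositions 1 and 2(ii) with $\Lambda=1$. □

Recall that a set of integers is $\Pi^0_3$ if it has the form $\{e:\forall i\,\exists a\,\forall b\ R(e,i,a,b)\}$ with $R$ decidable. A complete set for this class is strictly harder than the halting problem.

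Call a scheme *rational* if $\gamma$, $\beta$ and $\varepsilon$ are rational or, for QW-FA, if $\gamma$, $\alpha$, $e^{2\bar w}$ and $e^{2\delta}$ are rational. In either case $m$ is rational.

**Theorem 3** *For every rational scheme there is an affine family with rational coefficients for which the following hold.*

(i) *The set of rational $\vartheta\in[-2,2]$ such that $\{\theta_n\}$ converges almost surely, from zero parameters and a fixed initial state, is $\Pi^0_3$-complete. Hardness persists under the promise that the probability of convergence is zero or one and is the same for all initial conditions.*

(ii) *For some rational $\vartheta$, the iterates converge almost surely, from every initial condition, to one deterministic point that is not computable.*

*Proof* Take $N=1$ and $J=\Lambda=1$, and choose the small constants of the network rational.

Let $q_j\in[-1,1]$ be a computable rational sequence with $q_{j+1}-q_j\to0$. Apply the construction in Lemma 5 to the constant functions $g_j=q_j$ on $[0,1)$. The words are computable, and the proof of (3.9) applies unchanged. So $\Omega(y)$ consists of the constant curves at the limit points of $\{q_j\}$. By Lemma 4 and Propositions 1 and 2(ii), we can compute a rational $\vartheta$ for which the first component of $\theta_n$ has the same limit set as $\{q_j\}$, and the other components converge to constants. This holds almost surely from every initial condition.

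For (ii), let $q_j$ be the sum of $4^{-e}$ over the programs $1\le e\le j$ that halt within $j$ steps. Its limit encodes the halting problem.

For hardness in (i), fix $R$ and $e$. For each $i\ge1$, keep a candidate $a$, starting from zero. Replace it by $a+1$ whenever a $b$ is found for which $R(e,i,a,b)$ fails. Run all these searches by dovetailing. At each stage, append a zero to the sequence $\{q_j\}$. Whenever the candidate for $i$ changes, also append an excursion from $0$ to $2^{-i}$ and back, in increments no larger than the reciprocal of the stage number.

The resulting sequence converges if and only if every candidate changes finitely often. This is equivalent to $\forall i\,\exists a\,\forall b\ R(e,i,a,b)$.

For membership, almost sure convergence is equivalent to

$$\forall l\ \exists n\ \forall n'\ge n:\qquad \mathbb E\min\Big\{1,\ \max_{n\le j\le n'}|\theta_j-\theta_n|\Big\}\le 1/l.$$

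The expectation is a finite sum over histories, and is a uniformly computable real number. For the ε-greedy algorithms this uses the fact that the iterates are algebraic numbers, whose comparisons are decidable. For QW-FA all the operations involved are continuous and computable. A weak inequality between computable reals is $\Pi^0_1$, so the displayed statement is $\Pi^0_3$. □

*Remark 3* A criterion of the form "there is a finitely described certificate satisfying a $\Pi^0_2$ condition" defines a $\Sigma^0_3$ set. By Theorem 3, no such criterion is both necessary and sufficient for almost sure convergence. This is so even for a fixed state space and feature matrix.

## 5 Conclusions

We proved a converse to the limit set theorem for two-timescale Q-learning and for ε-greedy Q-learning and SARSA. With step-size $1/n$, their sets of limit trajectories are exactly the compact, invariant, chain transitive sets of uniformly Lipschitz curves, up to coordinates that vanish. A sharper general conclusion about their dynamics therefore needs assumptions beyond ergodicity, persistent exploration, on-policy updates and boundedness.

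The instances are large, depend on the constants of the scheme, and use exact relations among costs and transition probabilities. We make no claim about typical MDPs. For $\beta<1$ we classified limit sets rather than limit trajectories, and only for the ε-greedy algorithms. The remaining cases, and the smallest number of features needed, are left open.

## Appendix

*Proof of Lemma 1* Idle steps change neither $\theta$ nor $w$. Within round $k$ we have $\theta_n=x_k+O(h_k)$ and $b(n)=b(n_k)(1+O(1/k))$, with deterministic constants. The round contains $2dr_i$ steps with feature $\pm e_i$. Adding their updates gives

$$\frac{x_{k+1,i}-x_{k,i}}{h_k}=F_i(z/m)-r_ix_{k,i}+\frac1{2d}\Big(\xi_i+\gamma\sum_{j\ne i}\xi_{ij}x_{k,j}\Big)+O(h_k).$$

Let $M_{k+1}$ be the left side, centred given $\mathcal F_k$. The signs $\xi_i$ are independent of each other and of the other leading terms. This gives the covariance bound.

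Given $z$, the leading terms have mean $f_i(z/m,x_k)$. If the $z_j$ are independent with means $m\sigma_j$, the mean of this expression is $f_i(\sigma,x_k)$, since $f$ is separately affine. It remains to find the law of $z$.

For the ε-greedy algorithms, earlier readings do not change coordinate $j$. The $z_j$ are therefore conditionally independent, with means $\pm m$. The mean is $m\operatorname{sgn}x_{k,j}$ if $x_{k,j}\ne0$. This proves the lemma for these algorithms.

For QW-FA, put $\Psi_\pm(w)=\frac12(\tanh(w+\delta)\pm\tanh(w-\delta))$. At reading $j$,

$$\mathbb E[z_j\mid w,\Delta]=-\Psi_+(w_j)-\Delta(j)\Psi_-(w_j).$$

The function $\Psi_+$ is odd, increasing and Lipschitz, with $\Psi_+(\bar w)=m$. The function $\Psi_-$ is bounded below by a positive constant on $[-\bar w,\bar w]$.

Because of the random idle time, the phase $n\bmod P$ at each state of a visit is uniform. It is independent of the earlier visits and of the random signs. Also, $w$ changes by $O(k^{-\alpha})$ within the round. Hence the law of $z$ is within $O(k^{-\alpha})$ of the product law with means $-\Psi_+(w_{n_k,j})$.

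The components of $\Delta$ are centred and orthogonal. So the sum of the unprojected increments of $w_j$ over round $k$ has conditional mean

$$-a(n_k)\,\Psi_-(w_{n_k,j})\,x_{k,j}/\delta+O(k^{-2\alpha}).\tag{A.1}$$

Suppose that $x_{k,j}\ge k^{-\kappa}$. Since $x$ moves by $O(1/k)$ per round, $x_{l,j}\ge k^{-\kappa}/2$ during the preceding $ck^{1-\kappa}$ rounds, for some $c>0$. Over those rounds, the leading terms in (A.1) are negative. Their sum is at most $-c'k^{1-2\kappa-\alpha}$, which tends to $-\infty$.

By Azuma's maximal inequality and the Borel–Cantelli lemma, all other contributions to $w_j$ sum to $O(k^{1/2-\alpha}\log k)=O(k^{-\kappa})$ over any stretch of steps in those rounds. Until $w_j$ lands on $-\bar w$, the projection can only decrease it. It must therefore land there during those rounds. After the last such time it rises by at most $O(k^{-\kappa})$. Thus

$$-\Psi_+(w_{n_k,j})/m=1-O(k^{-\kappa}).$$

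The case $x_{k,j}\le-k^{-\kappa}$ is symmetric. Set $\sigma^k_j=\operatorname{sgn}x_{k,j}$ in these two cases, and $\sigma_j^k=-\Psi_+(w_{n_k,j})/m$ otherwise. This gives (3.2). □

*Proof of Lemma 2* Sum (3.2) over a unit interval that starts in round $k$. The discretization error is $O(h_k)$. The interval contains $O(k^\beta)$ rounds. By Azuma's maximal inequality and the Borel–Cantelli lemma, all its martingale sums are $O(k^{-\beta/2}\log k)$.

If $\beta<1$, the scheme is ε-greedy. The remaining error and the sign threshold for the interpolated curve are then $O(h_k)$. Since $t_k\asymp k^{1-\beta}$, all these quantities are $O(t_k^{-1/4})$.

If $\beta=1$, the total error and the sign threshold are $O(k^{-\kappa})$. For $l\ge2$, the bound $n_l\ge L(l-1)$ gives $h_l\le\kappa/(5(l-1))$. This proves (3.3), and hence $k^{-\kappa}=O(e^{-5t_k})$.

Finally, $n_k=\bar Lk+O(k^{2/3})$ almost surely. For $\beta=1$ it follows that $t_k-\lambda\sum_{l<n_k}1/l$ converges. This proves the last assertion. □

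*Proof of Lemma 3* Put $Q_k=|Y_k+\sum_{l\ge k}I_{l+1}|^2$. Orthogonality and Burkholder's inequality give

$$\mathbb E[Q_k\mid\mathcal F_k]\ge|Y_k|^2+c\varsigma_k^2,\qquad \mathbb E[Q_k^2\mid\mathcal F_k]\le C'\big(|Y_k|^4+\varsigma_k^4\big).$$

By the Paley–Zygmund inequality, $\Pr(Q_k\ge c\varsigma_k^2/2\mid\mathcal F_k)\ge p_0$ for a deterministic $p_0>0$.

Fix $n$, and consider the event that $Q_l\ge c\varsigma_l^2/2$ for some $l\ge n$. Its conditional probability given $\mathcal F_k$ is at least $p_0$ for all large $k$. By Lévy's zero–one law, it has probability one. Since $n$ is arbitrary, the inequality holds infinitely often almost surely. □

*Proof of Proposition 1 for $\beta<1$* The scheme is ε-greedy. We use the policy to cancel the linear damping of the clock and to replace it by a damping of high order.

Choose $0<\nu<\min\{\beta-\frac12,\frac{1-\beta}{16}\}$ and an odd integer $q\ge1/\nu$. Write $\zeta=\zeta_1+\mathrm i\zeta_2$, and add main coordinates $v_{ij}$ for $i=1,2$ and $1\le j\le q$. Put $s_{ij}=[v_{ij}]$, $s_{i0}=1$, and

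$$\chi=\prod_{i=1}^2\frac{1+[1-\zeta_i]}2\cdot\frac{1+[1+\zeta_i]}2\in[0,1].$$

Give $v_{ij}$ the field

$$\chi\,(\eta s_{i,j-1}\zeta_i-s_{ij})-v_{ij}.$$

Give $\zeta$ the field $(\mathrm i\omega-1)\zeta$, with $\chi(s_{i1}/\eta-s_{iq})$ added to component $i$. Here $\eta\in(0,1/4]$ is small enough for (3.1).

*Convergence to zero.* By (3.5), eventually $\chi>0$ implies $|\zeta_i|\le2$. When $v_{ij}\ne0$, its field multiplied by its sign is therefore at most $-\chi/2-|v_{ij}|$. Lemma 2 gives $v\to0$.

Define $\hat\zeta=\hat\zeta_1+\mathrm i\hat\zeta_2$ by

$$\hat\zeta_i=\zeta_i+v_{i1}/\eta-\sum_{j=1}^q(\eta\zeta_i)^{q-j}v_{ij}.$$

We have the telescoping identity

$$\sum_{j=1}^q(\eta\zeta_i)^{q-j}(\eta s_{i,j-1}\zeta_i-s_{ij})=(\eta\zeta_i)^q-s_{iq}.$$

By Taylor's formula and Lemma 1, the increment of $\hat\zeta$ in round $k$ is therefore

$$h_k\Big(\mathrm i\omega\zeta-(1-\chi)\zeta-\chi\eta^q(\zeta_1^q+\mathrm i\zeta_2^q)+\hat M_{k+1}+O(|v|+h_k)\Big),\tag{A.2}$$

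where $\hat M_{k+1}=\nabla\hat\zeta(x_k)\,M_{k+1}$. These martingale differences are bounded. Their conditional variances are bounded below for large $k$, because $\partial\hat\zeta_1/\partial v_{1q}=-1$.

Since $q$ is odd and $\zeta$ is bounded, the inner product of $\zeta$ with the first three terms in (A.2) is at most $-c|\zeta|^{q+1}$. Also $\hat\zeta-\zeta\to0$. So the increment of $|\hat\zeta|^2$ is at most $-h_k(c|\hat\zeta|^{q+1}-o(1))$ plus a term of a convergent series. Hence $\hat\zeta\to0$ and $\zeta\to0$. Eventually $\chi=1$, and the four monitors converge to $\eta_0$.

*The size of $v$.* We claim that $v=O(k^{-\beta}\log k)$ in round $k$. Suppose that a component of $v$ is positive in round $k$. Let $l\ge k/2$ be the first index from which it stays positive through round $k$. By Azuma's inequality and a union bound over the possible values of $l$, eventually

$$v(k)\le v(l)-c(k-l)k^{-\beta}+Ck^{-\beta}\sqrt{(k-l)\log k}.$$

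If $l=\lceil k/2\rceil$, the right side is negative for large $k$, which is impossible. Thus $v(l-1)\le0$, and so $v(l)=O(k^{-\beta})$. Maximizing the right side over $k-l$ proves the claim. Negative components are treated symmetrically.

*The lower bound.* Put $Y_k=e^{-\mathrm i\omega t_k}\hat\zeta(x_k)$. By (A.2),

$$Y_{k+1}=Y_k+I_{k+1}+O\big(h_k|Y_k|^q+h_k^2\log k\big),\qquad I_{k+1}=h_ke^{-\mathrm i\omega t_{k+1}}\hat M_{k+1}.\tag{A.3}$$

Lemma 3 applies with $\varsigma_k=k^{1/2-\beta}$. Whenever $|Y_k|\le2k^{-\nu}$, the remainder in (A.3) is $O(k^{-2\beta}\log k)$, because $q\nu\ge1$.

If $|Y_k|\le2k^{-\nu}$ held for all large $k$, summing (A.3) would give

$$Y_k+\sum_{l\ge k}I_{l+1}=O(\varsigma_k^2\log k)=o(\varsigma_k).$$

By Lemma 3 this has probability zero. So $|Y_k|>2k^{-\nu}$ infinitely often.

For large $l$, let $k\le l$ be the last such index. All martingale sums from index $k$ onwards are $O(\varsigma_k\log k)$, by Azuma's maximal inequality. Hence (A.3) gives

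$$|Y_l-Y_k|=O(h_k+\varsigma_k\log k)\le k^{-\nu}.$$

Thus $|Y_l|\ge l^{-\nu}$. By the bound on $v$, also $|\zeta(t_l)|\ge l^{-\nu}/2$. Since $t_l\asymp l^{1-\beta}$ and $4\nu<(1-\beta)/4$, we obtain $\operatorname{err}(t)=O(|\zeta(t)|^4)$.

Finally, on a time interval of bounded length, (A.3) shows that $Y$ changes by $O(\sup|Y|^q+\operatorname{err})$. Since $Y\to0$ and $q>4$, this change is $O(|\zeta(t)|^4)$ for any $t$ in the interval. Together with $\hat\zeta-\zeta=O(\operatorname{err})$, this proves (3.6). □

## References

Andrade GP, Frongillo R, Piliouras G (2022) No-regret learning in games is Turing complete. arXiv:2202.11871

Asarin E, Maler O, Pnueli A (1995) Reachability analysis of dynamical systems having piecewise-constant derivatives. Theor Comput Sci 138:35–65

Aubin JP, Cellina A (1984) Differential inclusions: set-valued maps and viability theory. Springer, Berlin

Baird LC (1995) Residual algorithms: reinforcement learning with function approximation. In: Proceedings of ICML, pp 30–37

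Benaïm M (1999) Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Springer, pp 1–68

Benaïm M, Hirsch MW (1996) Asymptotic pseudotrajectories and chain recurrent flows, with applications. J Dyn Differ Equ 8:141–176

Benaïm M, Hofbauer J, Sorin S (2005) Stochastic approximations and differential inclusions. SIAM J Control Optim 44:328–348

Bhatnagar S, Lakshmanan K (2016) Multiscale Q-learning with linear function approximation. Discrete Event Dyn Syst 26:477–509

Bowen R (1975) ω-limit sets for Axiom A diffeomorphisms. J Differ Equ 18:333–339

Branicky MS (1995) Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor Comput Sci 138:67–100

Braverman M, Grigo A, Rojas C (2012) Noise vs computational intractability in dynamics. arXiv:1201.0488

Gamarnik D (2002) On deciding stability of constrained homogeneous random walks and queueing systems. Math Oper Res 27:272–293

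Gopalan A, Thoppe G (2022) Does DQN learn? arXiv:2205.13617

Gordon GJ (2000) Reinforcement learning with function approximation converges to a region. In: Proceedings of NIPS

Hellouin de Menibus B, Sablik M (2018) Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. Ergod Theory Dyn Syst 38:601–650

Liu X, Xie Z, Zhang S (2025) Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set. In: Proceedings of ICML. arXiv:2501.19254

Mehta P, Meyn S (2026) Optimistic training and convergence of Q-learning. arXiv:2602.06146

Meyn S (2024) The projected Bellman equation in reinforcement learning. IEEE Trans Autom Control 69(12)

Minsky ML (1967) Computation: finite and infinite machines. Prentice-Hall, Englewood Cliffs

Pemantle R (1990) Nonconvergence to unstable points in urn models and stochastic approximations. Ann Probab 18:698–712

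Satpathy A (2026) Coarse learning in Markov decision problems. arXiv:2612.17088

Siegelmann HT, Sontag ED (1994) Analog computation via neural networks. Theor Comput Sci 131:331–360

Sutton RS (1999) Open theoretical questions in reinforcement learning. In: Proceedings of EuroCOLT, pp 11–17

Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. IEEE Trans Autom Control 42:674–690

Watkins C, Dayan P (1992) Q-learning. Mach Learn 8:279–292
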